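# The Power of Cut-based Conflict Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Cut-based conflict analysis is motivated by the strength of the cutting planes proof system, but it has not been known whether a solver built on it can reach this strength. We show that it can. Consider a mixed integer programming (MIP) solver that branches only on variables, propagates exhaustively before branching, and has no cut separators. If it combines dual proofs and no-goods with conflict analysis based on division or mixed integer rounding, then it simulates cutting planes with polynomial overhead on every 0–1 program. With division, the two are polynomially equivalent. After a polynomial-time reformulation of the input, the simulation also holds for a pseudo-Boolean solver that has no LP relaxation, deletes nothing, and propagates in an adversarial order. Rounding is essential in both cases. With coefficient tightening in its place, resolution simulates both solvers on clausal input, whatever the size of the coefficients. The two kinds of reduction are therefore exponentially separated.

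## 1 Introduction

The reasoning power of conflict-driven clause learning is well understood. Every run of a clause learning SAT solver yields a resolution proof (Beame et al., 2004). Conversely, Hertel et al. (2008) showed that clause learning can follow any resolution proof after the input has been extended by auxiliary variables. Pipatsrisawat and Darwiche (2011) proved that, given suitable decisions and restarts, no extension is needed; see also Atserias et al. (2011). Beame and Sun (2026) recently obtained the same correspondence for resolution over parities.

Pseudo-Boolean (PB) solvers analyze conflicts with linear inequalities in place of clauses (Chai and Kuehlmann, 2005; Elffers and Nordström, 2018). Mexi et al. (2023, 2024) brought this method to MIP, where it runs alongside graph-based conflict analysis (Achterberg, 2007) and dual-proof analysis (Witzig et al., 2021). Its central step is the *reduction*, a cut applied to the constraint that caused a propagation. The main candidates are coefficient tightening, division, and the complemented mixed integer rounding (cMIR) of Mexi et al. (2024).

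The proof system behind these solvers is cutting planes (Cook et al., 1987), which is exponentially stronger than resolution. However, conflict analysis uses only a narrow part of it. A constraint is rounded only while it propagates, the divisor is dictated by the propagated variable, and the rounded constraint is not even stored. Learned constraints also propagate, and may thereby block the conflicts needed later. Earlier theoretical work has focused on such limitations. On input in conjunctive normal form (CNF), PB solvers degenerate to resolution (see Buss and Nordström, 2021). Vinyals et al. (2018) showed that coefficient tightening does not escape this even with arbitrary linear combinations, provided that the coefficients are polynomially bounded. Gocht et al. (2019) separated division from coefficient tightening when all linear combinations must cancel a variable.

### 1.1 Questions Studied in This Work and Our Contributions

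We ask whether cut-based conflict analysis can do everything that cutting planes can do, and whether the answer depends on the reduction. To our knowledge, no simulation of general cutting planes by conflict analysis was known, even after reformulation.

Our main result, Theorem 2, concerns a MIP solver with the three forms of learning mentioned above. If a 0–1 program with $n$ variables can be refuted with $s$ Chvátal-Gomory cuts, then this solver can refute it with $O(n^{10}(s+1))$ conflicts, using either division or cMIR. The input is unchanged, and propagation is completed before every decision.

Our second result, Theorem 3, dispenses with the LP. We give a polynomial-time reformulation, independent of the proof and of its length, on which a plain PB solver simulates cutting planes. Here only the decisions are chosen, and the order of propagation is arbitrary.

Finally, Theorem 1 shows that both results fail for coefficient tightening. To prove it, we remove the bound on the coefficients from the theorem of Vinyals et al. (2018). Coefficient tightening and cMIR behave much alike in the experiments of Mexi et al. (2024), but their best possible running times can differ exponentially.

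Like their counterparts for SAT, our simulations assert that short runs exist. They do not say that a practical heuristic will find them. We treat pure binary programs throughout.

### 1.2 Organization of This Paper

Section 2 defines the solvers, and Section 3 treats reductions that do not round. The simulations with and without an LP relaxation are proved in Sections 4 and 5. Section 6 compares the reductions, and Section 7 lists open questions.

## 2 Preliminaries and Notation

Let $F$ be a system of $m$ linear inequalities with integer coefficients in binary variables $x_1,\dots,x_n$. We write $|F|$ for its encoding length.

### 2.1 Trails and Propagation

A *literal* $\ell$ is a variable $x$ or its complement $\bar x=1-x$. Every constraint has a *normalized form* $\sum_\ell a_\ell\ell\ge b$ with $a_\ell\ge0$ and at most one literal per variable. We identify constraints that differ by a positive factor. For $b>0$, *coefficient tightening*, also called saturation, replaces each $a_\ell$ by $\min\{a_\ell,b\}$.

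An *assignment* is a consistent set of literals, which are regarded as fixed to 1. The *slack* of a constraint under an assignment is its maximal activity minus its right-hand side. The constraint is *violated* if the slack is negative. It *propagates* an unassigned literal $\ell$ if the slack lies in $[0,a_\ell)$, and it does so *tightly* if the slack is 0. Violation and propagation depend only on the 0–1 solutions of the constraint, so coefficient tightening affects neither.

A *trail* is a sequence of literals, each of which is a decision or is propagated by a *reason* constraint. The *level* of a literal is the number of decisions up to and including it. For a set $N$ of literals we write

$$\Gamma_N=\sum_{\ell\in N}\bar\ell ,$$

and call the clause $\Gamma_N\ge1$ the *no-good* of $N$.

### 2.2 Conflict Analysis and Reductions

A constraint that first becomes violated at level $d\ge1$ is *asserting* if it propagates under the levels below $d$. In particular, a constraint that first becomes violated at a decision is asserting. We use the conflict analysis of Mexi et al. (2024).

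> **Algorithm 1** (Cut-based conflict analysis). The input is a violated constraint $C$. While $C$ is neither asserting nor violated at level 0, repeat:
>
> 1. Let $\ell$ be the trail literal at which $C$ first becomes violated, and let $R$ be its reason.
> 2. If $R$ did not propagate $\ell$ tightly, replace $R$ by its reduction.
> 3. Replace $C$ by the positive combination of $C$ and $R$ that cancels $\ell$.
> 4. Optionally, apply coefficient tightening to $C$.
>
> Return $C$.

Unless stated otherwise, our results hold both with and without step 4.

**Definition 1.** A reduction is a *rounding reduction* if it has the following property. Whenever $\ell$ has coefficient 1 in $R$ and all coefficients of $R$ are integers, it rounds up the right-hand side and changes nothing else.

The division reduction of Elffers and Nordström (2018) is a rounding reduction, as are the MIR and cMIR reductions of Mexi et al. (2023, 2024). The *coefficient tightening reduction* is a sequence of weakening steps, which add bounds $\ell\ge0$, and tightening steps. The *clausal reduction* returns the clause formed by $\ell$ and the falsified literals of $R$.

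### 2.3 Two Solver Models

A solver maintains a *database* of constraints, initially $F$, and works in *rounds*. A round starts with the empty trail and ends with a conflict, from which one constraint is learned. Thus the solver restarts after every conflict. A decision fixes an unassigned variable, and is allowed only when no constraint in the database propagates or is violated. A conflict without decisions *refutes* $F$.

**Definition 2** (PB solver). A conflict is a violated constraint of the database. The solver learns the output of Algorithm 1 and never deletes a constraint. We may choose the decisions, but not the order of propagation.

The *LP relaxation* consists of the database and the bounds $0\le x\le1$. A *dual proof* is a nonnegative combination of these inequalities that is violated under the trail. One exists exactly when the LP relaxation is infeasible under the trail.

**Definition 3** (MIP solver). Whenever a dual proof exists, the solver may declare a conflict and learn one of the following:

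- a dual proof;
- the no-good of a set of trail literals that includes all decisions;
- the output of Algorithm 1 applied to a dual proof.

Learned constraints may be deleted between rounds. We may make all of these choices. We also choose the decisions and the order in which constraints are examined for propagation and violation.

The MIP solver need not solve the LP at every node, and it may do so before propagation has finished. Some freedom of this kind is needed on CNF input. The LP relaxation of a set of clauses is feasible at every conflict-free fixpoint of propagation, as one sees by setting the free variables to $1/2$.

### 2.4 Cutting Planes

We write integral inequalities as $p\ge0$, where $p$ is an affine function with integer coefficients and integer constant term. A *cutting planes refutation* derives $p\ge0$ for a negative constant $p$ from $F$ and the bounds. Its rules are nonnegative integer combination and division, which infers $p\ge0$ from $dp+r\ge0$ for integers $0\le r<d$. Its *size* is its encoding length.

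If we count only the divisions, then a refutation with $s$ *cuts* is a sequence $p_1,\dots,p_s$ with two properties. First, for each $t$ there is an $\varepsilon_t\in[0,1)$ such that $p_t+\varepsilon_t\ge0$ follows over the reals from $F$, the bounds, and $p_1,\dots,p_{t-1}\ge0$. Second, adding all $p_t\ge0$ makes the LP relaxation infeasible.

## 3 The Simple Case: Conflict Analysis without Rounding

A *tightening refutation* starts from the input and the bounds. Each further line is a nonnegative real combination of two earlier lines, or the coefficient tightening of one. The last line is violated by the empty assignment.

We say that a 0–1 program *extends* a CNF formula $\Phi$ if its additional variables can be fixed so that each constraint becomes a clause of $\Phi$ or a consequence of the bounds. In particular, $\Phi$ extends itself.

Vinyals et al. (2018) translate tightening refutations with small coefficients into clauses. We do the same for arbitrary coefficients by attaching real weights to a small number of clauses.

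**Proposition 1.** *Let $\Phi$ be a CNF formula with $n$ variables. If a program extending $\Phi$ has a tightening refutation with $s$ lines, then $\Phi$ has a resolution refutation with at most $2n^2s$ steps.*

*Proof.* A *packing* for $\sum_\ell a_\ell\ell\ge b$ is a finite set of clauses with positive weights, satisfying two conditions. The total weight is at least $b$. For each literal $\ell$, its *load*, meaning the weight of the clauses that contain it, is at most $a_\ell$.

Fix the additional variables in every line. We derive by resolution a packing for the normalized form of each restricted line, and stop if the empty clause appears. It must appear eventually. In the last line $\sum_\ell a_\ell<b$, so the total load is smaller than the total weight.

We may assume that each packing has at most $n$ clauses and total weight exactly $\max\{b,0\}$. To achieve this, maximize the total weight of its clauses subject to the at most $n$ load constraints, take a basic optimal solution, and scale it down.

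A clause of $\Phi$ is its own packing. A consequence of the bounds has $b\le0$ and the empty packing.

Consider the tightening of a line whose right-hand side, before restriction, is $b$. If a literal fixed to 1 has coefficient at least $b$, then the restricted conclusion is trivial. Otherwise, the restricted premise and conclusion have the same right-hand side $b'\le b$. Every load is at most the total weight, which is at most $b$. So the old packing still works.

For a linear combination, scale the two packings and take their union, which has at most $2n$ clauses. This is a packing for the sum before opposite literals are cancelled. Cancelling a variable $y$ lowers each of $a_y$, $a_{\bar y}$ and $b$ by $\mu=\min\{a_y,a_{\bar y}\}$. We update the packing as follows.

First delete all clauses containing both $y$ and $\bar y$. Then, as long as there are clauses $C\ni y$ and $D\ni\bar y$, subtract the smaller of their weights from both and give it to their resolvent. Each of these operations lowers the total weight and the loads of $y$ and $\bar y$ by the same amount, and raises no load. The sum $\mu'$ of these amounts is therefore at most $\mu$.

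At the end one of the two literals has load 0. Remove weight $\mu-\mu'$ from the clauses containing the other literal, or all of their weight if it is smaller. The result is a packing after the cancellation.

Each resolution step removes a clause that mentions $y$ and adds at most one clause, which does not mention $y$. Hence there are never more than $2n$ clauses, and each of the $n$ variables costs at most $2n$ steps. ∎

**Theorem 1.** *Suppose that $\Phi$ requires $r$ resolution steps, and let $F$ be a program with $n$ variables that extends $\Phi$. With the clausal or the coefficient tightening reduction, both solvers need $\Omega(r/n^4)$ conflicts to refute $F$.*

*Proof.* We translate each round into $O(n^2)$ lines of a tightening refutation. By Carathéodory's theorem, a dual proof is a combination of at most $n+1$ inequalities. Both reductions consist of $O(n)$ additions of bounds and tightenings, and Algorithm 1 has at most $n$ iterations.

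To derive a no-good, extract clauses in the same way from a dual proof and from the reasons on the trail. Resolve away the propagated literals by addition and tightening, and then add bounds. The final conflict gives the no-good of the empty set. Now apply Proposition 1. ∎

## 4 Conflict Analysis with an LP Relaxation

Throughout this section we use the MIP solver with a rounding reduction, and we fix a refutation $p_1,\dots,p_s$ of $F$.

The idea is to use literals that are known to be 0 on a face of the cube. Multiples of such literals can be added to a constraint without changing it on the face. Deciding them to be 1 then gives the constraint any slack we like. Five such literals will suffice to replay the whole refutation on the face, which yields a literal known to be 0 on a larger face.

There are two difficulties. Propagation must not discover the values of these literals, and we can afford only polynomially many faces.

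### 4.1 Paths and Storing Constraints

Exhaustive propagation from an assignment $N$ either violates a constraint, in which case $N$ is *dead*, or reaches a fixpoint $\operatorname{cl}(N)$. The outcome does not depend on the order, and it is monotone in $N$ and in the database. Every complete assignment is dead, since $F$ is infeasible.

A sequence $N=(d_1,\dots,d_r)$ is a *path* if the solver can take these decisions in this order. A path is *open* if it is not dead. By monotonicity, every subsequence of an open path is an open path. A path $N$ *fails* if it is dead or if the LP relaxation is infeasible under $\operatorname{cl}(N)$. Our goal is to make the empty path fail.

For $r\ge1$ let $\operatorname{pre}(N)=\operatorname{cl}(\{d_1,\dots,d_{r-1}\})$. A constraint is *quiet on* an assignment $\alpha$ if it neither propagates nor is violated under any subset of $\alpha$. After adding constraints that are quiet on $\operatorname{pre}(N)$, the sequence $N$ is still a path and $\operatorname{pre}(N)$ is unchanged. For the empty path, we regard quietness on $\operatorname{pre}(N)$ as no condition.

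**Proposition 2.** *Let $N=(d_1,\dots,d_r)$, $r\ge1$, be a failing path, and let $\nu$ be a complete assignment extending $\operatorname{pre}(N)\cup\{d_r\}$. Let $C$ be either*

1. *the no-good of a set $N'$ with $N\subseteq N'\subseteq\nu$, or*
2. *an inequality that is violated by $\nu$ and follows over the reals from the LP relaxation and $2\Gamma_N\ge1$.*

*Then four rounds suffice to add $C$ to the database, leaving it otherwise unchanged.*

*Proof.* Let $\alpha=\operatorname{pre}(N)\cup\{d_r\}$. No constraint is violated by $\alpha$, since it would have propagated $\bar d_r$. In particular, $\alpha$ is not complete. Each of the four rounds begins by deciding $N$.

In the first round, suppose that some constraint propagates a literal $y$ under $\alpha$. Then propagate $y$ and continue until the LP relaxation is infeasible. If nothing propagates, the LP relaxation is already infeasible, and we decide any unassigned literal $y$. In both cases, learn the no-good of $N\cup\{y\}$.

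In the second round, use this no-good to propagate $\bar y$. Either the former reason of $y$ is now violated, or the LP relaxation was already infeasible under $\alpha$. Learn the no-good of $N\cup\{\bar y\}$. Both no-goods are quiet on $\operatorname{pre}(N)$, and their sum is $2\Gamma_N\ge1$.

It follows that

$$2n\,\Gamma_N-\Gamma_{\nu\setminus\alpha}\ge0 \tag{1}$$

is valid for the LP relaxation. In the third round, use one of the two no-goods to propagate the value of $y$ that contradicts $\nu$, and learn (1) as a dual proof. It is quiet on $\operatorname{pre}(N)$, where its slack is at least $2n$.

In the fourth round, (1) has slack 0 after $d_r$ and propagates all of $\nu\setminus\alpha$. The trail is now $\nu$, so we can learn $C$ as a no-good or, by Farkas' lemma, as a dual proof. Finally, delete the three auxiliary constraints. ∎

### 4.2 Replaying a Refutation on a Face

Lifting cuts from a face to the whole polytope goes back to Schrijver (1980). Here we must also keep the lifted constraints from propagating.

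**Proposition 3.** *Let $\pi$ be an open path whose last two literals are $u,v$, in this order. Let $T$ be obtained from $\pi$ by removing $v$, four literals $z_1,\dots,z_4$ that precede $u$, and possibly $u$. Suppose that the LP relaxation is infeasible under $T\cup\{y\}$ for every removed literal $y$. Then with $O(s+1)$ conflicts the solver can add constraints, quiet on $\operatorname{pre}(T)$, after which $T$ fails.*

*Proof.* If some $z_i$ lies in $\operatorname{cl}(T)$, then $T$ fails already. No $\bar z_i$ lies in $\operatorname{cl}(T)$, because $\pi$ is open. We may therefore assume that all $z_i$ are unassigned in $\operatorname{cl}(T)$.

*Setup.* If $u\in T$, let $g=\bar u$ and $\Gamma=\Gamma_T$. Otherwise let $g=u$ and $\Gamma=\Gamma_T+u$. In both cases $g$ is a summand of $\Gamma$. The *face* is the set of points of the current LP relaxation with $\Gamma=0$. We use two paths, both of which fail by hypothesis.

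- The *long path* consists of the literals of $\pi$ before $u$, followed by $\bar g$. Let $\alpha$ be the fixpoint before its last decision. In $\alpha$ all $z_i$ equal 1, while $g$ and $v$ are unassigned.
- The *short path* is $T$ followed by $v$. The fixpoint before its last decision is $\beta=\operatorname{cl}(T)$. In $\beta$, the literal $v$ and all $z_i$ are unassigned, and $g$ is 0 or unassigned.

We work with constraints $Q+M\Gamma\ge0$. Here $Q$ is an affine function that contains no variable of $\Gamma$, and $M$ is at least the largest absolute value $\|Q\|$ of a variable coefficient in $Q$. We use three facts about them.

- **(a)** If the maximum of $Q$ under $\alpha$ is nonnegative, then the constraint is quiet on $\alpha$. Indeed, $g$ is unassigned, so the slack is at least $M$.
- **(b)** If the maximum of $Q$ under $\beta$ is at least $\|Q\|$, then the constraint is quiet on $\beta$. Indeed, the slack is at least $\|Q\|$, plus $M$ for each unassigned literal of $\Gamma$.
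- **(c)** If $Q\ge0$ on the face, then the constraint is valid for the LP relaxation for all sufficiently large $M$. This is LP duality.

*Forcing $v$ and the $z_i$ to 0 on the face.* For each $i$, the subsequence $T\cup\{z_i\}$ of $\pi$ is a failing path, and the fixpoint before its last decision is contained in $\alpha$. Proposition 2, applied with $g=v=0$, adds the no-goods

$$v-z_i+\Gamma\ge0\qquad(i=1,\dots,4). \tag{2}$$

They are quiet on $\alpha$ and $\beta$ by (a) and (b).

Next, use the short path with $g=0$ to add the no-good $-v+\Gamma\ge0$, which is quiet on $\alpha$. Together with (2), it implies

$$z_1-z_2-v+3\Gamma\ge0,\qquad z_2-z_1-v+3\Gamma\ge0. \tag{3}$$

Both inequalities are violated when the long path is extended by $v=1$. Add them by Proposition 2, and then delete $-v+\Gamma\ge0$. The constraints (3) are quiet on $\alpha$ and $\beta$. On the face, (3) forces $v=0$, and then (2) forces all $z_i=0$.

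*Simulating one cut.* Suppose that $p_1,\dots,p_{t-1}\ge0$ hold on the face, and that all constraints added so far are quiet on $\alpha$ and $\beta$. Obtain $p$ from $p_t$ by setting $v$, the $z_i$, and the literals of $\Gamma$ to 0. Put $\varepsilon=\varepsilon_t$. On the face we have $p=p_t$ and $p+\varepsilon\ge0$.

Let $B$ be the sum of the absolute values of the coefficients and the constant of $p$, and let $K=3B+1$. Let $V$ be the maximum of $p$ under $\alpha$, an integer with $|V|\le B$. By (c), for a large integer $M$ the constraint

$$p+\varepsilon+(K-V)z_1+Kz_2-Kz_3-Kz_4-v+M\Gamma\ge0 \tag{4}$$

is valid for the LP relaxation. Its slack under $\alpha\cup\{\bar g\}$ is $\varepsilon<1$. Hence it is violated if also $v=1$, and we add it by Proposition 2 on the long path. It is quiet on $\alpha$ by (a).

Now decide the long path and let (4) propagate $v=0$. This violates (2) for $i=1$, and we run Algorithm 1 on that constraint. It is not asserting, since it is quiet on $\alpha$. In the reason (4), all coefficients are integers and $\bar v$ has coefficient 1. The reduction therefore removes $\varepsilon$, and cancelling $v$ gives

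$$p+(K-V-1)z_1+Kz_2-Kz_3-Kz_4+(M+1)\Gamma\ge0. \tag{5}$$

This constraint has slack $M$ under $\alpha$ and slack $-1$ after the decision $\bar g$. So it is asserting and is learned. If it is tightened first, the result implies (5) over the reals and propagates in the same way. Thus $p\ge0$ now holds on the face. Delete (4).

Constraint (5) blocks the long path, so we must replace it. It is quiet on $\beta$ by (b). Indeed, its part $Q$ has maximum at least $2K-2B-1=K+B$ under $\beta$, and $\|Q\|\le K+B$. The short path is therefore still available. By (c),

$$p+K(z_1+z_2-z_3)+M'\Gamma\ge0 \tag{6}$$

is valid for large $M'$. It is violated when $z_1=z_2=g=0$ and $z_3=1$ are added to $\beta$. Add (6) by Proposition 2 on the short path, and delete (5).

The part $Q$ of (6) has maximum at least $K-B\ge0$ under $\alpha$, and at least $2K-B\ge\|Q\|$ under $\beta$. So (6) is quiet on both, and it enforces $p_t\ge0$ on the face. This completes the step with $O(1)$ conflicts.

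*Finishing.* After $s$ steps the face is empty. If $u\in T$, this means that $T$ fails. Otherwise $(T,u)$ is a failing path, and we learn its no-good $\Gamma_T-u\ge0$, which is quiet on $\operatorname{pre}(T)$. Then $\Gamma_T=0$ implies $\Gamma=0$ in the LP relaxation, so again $T$ fails. ∎

### 4.3 From Faces to the Whole Cube

The *height* of an open path is the largest number of decisions by which it can be extended to an open path. It is at most $n$, and adding constraints cannot increase it.

**Proposition 4.** *Let $G$ be an open path of height $H$. With $O((H+1)^{10}(s+1))$ conflicts the solver can add constraints, quiet on $\operatorname{pre}(G)$, after which $G$ fails.*

*Proof.* For $H\le8$ we use plain branching and induction on $H$. Choose a literal $y$ that is unassigned in $\operatorname{cl}(G)$. The path $(G,y)$ is dead or has smaller height, so we can make it fail. Learn its no-good and delete the other new constraints. Now $G$ propagates $\bar y$, so it is dead or has smaller height, and induction applies again. This takes fewer than $2^{H+1}$ conflicts.

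Let $H\ge9$, and write a longest open extension of $G$ as

$$G,\ X_1,\dots,X_6,\ h_1,h_2,h_3,$$

where each block $X_i$ has at least $\lfloor(H-3)/6\rfloor\ge\max\{1,(H-8)/6\}$ literals. Let $\omega=(G,X_1,\dots,X_6)$. To *mark* a subsequence $T$ of $\omega$ means to add

$$4\Gamma_T+h_1+h_2+h_3\ge2,\qquad 4\Gamma_T+\bar h_1+\bar h_2+\bar h_3\ge2. \tag{7}$$

These constraints sum to $8\Gamma_T\ge1$, so they make the LP relaxation infeasible under $T$. They are nevertheless quiet on $\operatorname{cl}(\omega)$, in which the $h_i$ are unassigned. Thus $\omega$ remains an open path.

Suppose that $T$ has been made to fail by constraints that are quiet on $\operatorname{pre}(T)$. If $T$ is empty, then $F$ is refuted. Otherwise Proposition 2 lets us mark $T$, since (7) follows from $2\Gamma_T\ge1$ and the $h_i$ are unassigned. We then delete the constraints that were used to make $T$ fail. In this way only marks accumulate.

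First mark the six paths $(G,X_i)$ by induction. Each has height $H'\le H-|X_i|$, so that

$$H'-8\le\tfrac56(H-8).$$

Next, consider all sequences $T=(G,P_1,\dots,P_6)$, where each $P_i$ is a proper, possibly empty, prefix of $X_i$. Process them in order of decreasing length. Let $y_i$ be the literal that follows $P_i$ in $X_i$. The set $T\cup\{y_i\}$ either contains $(G,X_i)$ or has been processed earlier. In both cases the LP relaxation is infeasible under it.

Put $z_i=y_i$ for $i\le4$, and put $v=y_6$. Let $u$ be the last literal of $P_6$ if $P_6$ is nonempty, and let $u=y_5$ otherwise. The subsequence of $\omega$ formed by $T\cup\{z_1,\dots,z_4,u,v\}$ is an open path ending in $u,v$. So Proposition 3 makes $T$ fail, and we mark it. The last sequence processed is $G$ itself.

The number $c(H)$ of conflicts satisfies $c(H)\le6c(H')+O(H^6(s+1))$. Since $6\cdot(5/6)^{10}<1$, the claimed bound follows. ∎

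**Theorem 2.** *Let $F$ be an infeasible 0–1 program with $n$ variables.*

1. *If $F$ has a cutting planes refutation with $s$ cuts, then the MIP solver with any rounding reduction can refute $F$ with $O(n^{10}(s+1))$ conflicts. All numbers in the run have bit length polynomial in $|F|$ and the size of the refutation.*
2. *If the MIP solver with the division reduction and without step 4 refutes $F$ with $c$ conflicts, then $F$ has a cutting planes refutation with $O(nc)$ cuts.*

*Proof.* For the first part, the empty path is either dead or open of height at most $n$. In the latter case, apply Proposition 4.

Only the numbers $M$ and $M'$ in Proposition 3 need a bound. On the face, (4) and (6) follow from earlier constraints by the multipliers of the given refutation, together with multiples of (2), (3) and the bounds. These multipliers have polynomial bit length. So each new $M$ or $M'$ need exceed the earlier ones only by a factor of polynomial bit length. There are $2s$ such steps on each face, and none of these numbers is carried over to another face.

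For the second part, dual proofs need no cuts, and each call of Algorithm 1 needs at most $n$. A no-good is derived as in the proof of Theorem 1. Each clause extraction and each resolution step now costs one cut, for a total of $O(n)$. ∎

## 5 Conflict Analysis without an LP Relaxation

Since the PB solver degenerates to resolution on CNF input, it can simulate cutting planes only after a reformulation. The idea of adding variables for such a purpose is due to Beame et al. (2004) and Hertel et al. (2008), in the setting of clauses.

Our reformulation lets the solver work in a branch where every line of the proof evaluates to 0. Each stored line carries a tag that encodes its number. The tag keeps the line from propagating until the decisions select it.

### 5.1 Elementary Refutations

An *elementary refutation* is a sequence $p_0,p_1,\dots$ that begins with the constraints of $F$ and the bounds, and ends with a negative constant. Each further line $p_t$ is an *addition*, $p_t=p_i+p_j$, or a *halving*, $p_i=2p_t+1$, where $i,j<t$. That division by 2 suffices is a result of Buss and Clote (1996). We include a proof of the form we need.

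**Proposition 5.** *Each step of a cutting planes refutation can be replaced by additions and halvings. Their number and bit length are polynomial in $n$ and in the bit length of the step.*

*Proof.* Multiplication is done by repeated doubling and adding. The line $1\ge0$ is the sum of two bounds.

Suppose that $dp+r\ge0$ with $0\le r<d$, and let $2^{e-1}<d\le2^e$. The bounds yield $p+K\ge0$ for some integer $K\ge0$ of polynomial bit length. If $K\ge1$, form

$$2^ep+r+(2^e-d)K\ge0 .$$

Halve this line $e$ times, first adding $1\ge0$ whenever the constant is even. We have

$$r+(2^e-d)K\le2^e-1+2^{e-1}(K-1)<2^{e-1}(K+1),$$

so the result is $p+K'\ge0$ with $0\le K'\le K/2$. Repeat until $K=0$. ∎

Every infeasible $F$ can be refuted by deriving the no-goods of all $2^n$ complete assignments and resolving them. By Proposition 5, there is a constant $c$ such that this gives an elementary refutation with at most $2^n|F|^c$ lines. Put $q=n+\lceil c\log_2|F|\rceil$. Any longer refutation can be replaced by this one, so we may assume that line numbers have $q$ bits.

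### 5.2 The Reformulation

We now define a program $F^*$. Introduce binary variables $w,w'$ and $x'_1,\dots,x'_n$. For $p=a_0+\sum_ja_jx_j$, let

$$\hat p=a_0(w-w')+\sum_j a_j(x_j-x_j').$$

A *key* $\kappa$ is a block of 24 new binary variables, with the associated linear form

$$Y_\kappa=\sum_{i=1}^{12}(y_{\kappa,i}-y'_{\kappa,i}).$$

A *keyed constraint* has the form $\hat p+\sum_\kappa a_\kappa Y_\kappa+\gamma\ge0$. Here the $a_\kappa\in\{-1,0,1,2\}$ are not all zero, and $\gamma\in\{0,\frac12,1\}$.

There are five *registers*. Each of Main, Left, Right and Half has its own $q$ *positions*, one for each bit of a line number. The register Sum uses the positions of both Left and Right. Each register $\rho$ has a *control key* $c_\rho$, and each position $\pi$ has two *address keys* $(\pi,0)$ and $(\pi,1)$. Writing $t_\pi$ for the bit of $t$ at position $\pi$, we define

$$\operatorname{tag}_\rho(t)=Y_{c_\rho}+\sum_{\pi\text{ position of }\rho}Y_{(\pi,t_\pi)} .$$

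The program $F^*$ consists of four groups of constraints.

*Input.* For each constraint or bound $p_t\ge0$ of $F$, include $\hat p_t+\operatorname{tag}_{\rm Main}(t)\ge0$.

*Adder.* Include $Y_{c_{\rm Sum}}-Y_{c_{\rm Left}}-Y_{c_{\rm Right}}\ge0$.

*Converters.* There is a converter from Main to each of Left, Right and Half, and from each of Sum and Half to Main. For a converter from $\rho$ to $\sigma$, let $\pi_1,\dots,\pi_r$ list the positions of $\sigma$ followed by those of $\rho$. Put $c_0=c_\rho$ and $c_r=c_\sigma$, and take new control keys $c_1,\dots,c_{r-1}$. For each stage $k\in\{1,\dots,r\}$ and each bit $i$, take a new *link key* $B$ and include

$$-Y_{c_{k-1}}+Y_B\ge0,\qquad -Y_B+Y_{c_k}+\delta_kY_{(\pi_k,i)}\ge0. \tag{8}$$

Here $\delta_k=1$ for positions of $\sigma$, and $\delta_k=-1$ for positions of $\rho$. The converter from Main to Half differs in two ways. It has $\delta_k=2$ for positions of Half, and in its last stage $Y_{c_r}$ is replaced by $2Y_{c_r}+1-(w-w')$.

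*Switch.* With two more variables $e_1,e_2$, include the four clauses $w+\ell_1+\ell_2\ge1$, where $\ell_i\in\{e_i,\bar e_i\}$. Also include $w+y\le1$ for every new variable $y$ other than $w,e_1,e_2$.

The switch forces $w=1$, and then forces all other new variables except $e_1,e_2$ to 0. With these values the input constraints become $F$ and its bounds, and all other constraints become trivial. Hence $F^*$ and $F$ have the same solutions in $x$. The program $F^*$ has $O(q)$ variables and $m+O(q)$ constraints.

### 5.3 Forcing a Learned Constraint

The next proposition produces a conflict whose analysis does not depend on the order of propagation.

**Proposition 6.** *Suppose that the database consists of the switch and of keyed constraints. Let $G,A,B$ be distinct keys, let $\theta\in\{0,1\}$ and $\varepsilon\in\{0,\frac12\}$, and suppose that the database contains*

$$\begin{aligned}
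R_1&:\ Q_1+(1+\theta)Y_G+Y_A+\varepsilon\ge0,\\
R_2&:\ Q_2-Y_A\pm Y_B\ge0,\\
R_3&:\ Q_3\mp Y_B+\theta\ge0,
\end{aligned}$$

*where the $Q_i$ have no constant term and do not involve $G,A,B$. Suppose that every other keyed constraint has a key that occurs in none of $R_1,R_2,R_3$. Then there is a sequence of decisions after which the PB solver with a rounding reduction learns*

$$Q_1+Q_2+Q_3+(1+\theta)Y_G+\theta\ge0, \tag{9}$$

*whatever the order of propagation.*

*Proof.* By exchanging the primed and unprimed variables of $B$, we may assume the upper signs. Call the keys of $R_1,R_2,R_3$ *active*.

Nothing propagates at level 0. For the switch this is clear. In a keyed constraint the variables come in pairs with opposite coefficients, so the slack is at least every coefficient.

Decide $w=0$. The switch now stays silent, because we never assign $e_1$ or $e_2$. Next, set $w'$ and all $x_j,x_j'$ to 0. During this phase every keyed constraint has slack at least 12, so no key variable is propagated. Any other propagated value is 0, because the zero vector satisfies all keyed constraints. Now every $\hat p$ equals 0.

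Set the variables of all active keys other than $G,A,B$ to 0. Meanwhile, each $R_i$ keeps slack at least 12 from $A$ or $B$. Then assign all but five variables of $G,A,B$ so that

$$Y_G=g-1,\qquad Y_A=\theta-1+a_1+a_2,\qquad Y_B=\theta-1+b_1+b_2,$$

where $g,a_1,a_2,b_1,b_2$ are the unassigned ones.

For all values of these five variables we have $|Y_G|\le1$ and $|Y_A|,|Y_B|\le2$. Every keyed constraint other than the $R_i$ has a completely unassigned key. Its slack is therefore at least $12-2(1+2+2)=2$ throughout the round, so it never propagates and is never violated.

The three remaining constraints now read

$$(1+\theta)g+a_1+a_2\ge2-\varepsilon,\qquad b_1+b_2\ge a_1+a_2,\qquad b_1+b_2\le1 .$$

Their slacks are $1+\theta+\varepsilon$, $2$ and $1$. Each slack is at least every coefficient of $G,A,B$ in its constraint. Since slacks only decrease along the trail, none of them has propagated a key variable so far.

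Decide $g=0$. Then only $R_1$ propagates, namely $a_1$ and $a_2$. After one of them is set, $R_2$ still has slack 1, so both receive the reason $R_1$. Next, $R_2$ propagates one of $b_1,b_2$. The other one is propagated tightly by one of $R_2,R_3$, and this violates the other constraint.

The violated constraint did not propagate at the previous level, so it is not asserting. In either case, the first iteration of Algorithm 1 produces $R_2+R_3$. Under the earlier levels this reads $a_1+a_2\le1$, so it is not asserting either. The second iteration cancels the later of $a_1,a_2$. Its reason $R_1$ has integer coefficients, with coefficient 1 on this variable, so the reduction removes $\varepsilon$. The result is (9), which first becomes violated at the decision $g=0$. Hence it is learned.

Step 4 changes neither of the two resolvents. Each has at least 12 pairs of variables with nonzero integer coefficients. Its normalized right-hand side is the sum, over the pairs, of their absolute coefficients, minus $\theta$. This is at least every single coefficient. ∎

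### 5.4 The Simulation

**Theorem 3.** *The program $F^*$ can be computed from $F$ in polynomial time and has the same solutions in $x$. Suppose that $F$ has a cutting planes refutation of size $S$. Then there is a sequence of decisions with which the PB solver refutes $F^*$ in time polynomial in $S$ and $|F|$, for every rounding reduction and every order of propagation.*

*Proof.* The first statement was shown in Section 5.2. By Section 5.1, there is an elementary refutation of polynomial size with at most $2^q$ lines. We make the solver learn $\hat p_t+\operatorname{tag}_{\rm Main}(t)\ge0$ for each derived line $t$ in turn.

We first describe the steps. To *convert* a constraint with $\operatorname{tag}_\rho(i)$ into one with $\operatorname{tag}_\sigma(t)$, pass through the stages of the converter from $\rho$ to $\sigma$. Use the bits of $t$ at the positions of $\sigma$, and the bits of $i$ at the positions of $\rho$. At stage $k$, apply Proposition 6 with the current constraint as $R_1$, the pair (8) as $R_2,R_3$, and $A=c_{k-1}$. Thus the new address is written completely before the old one is erased.

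For $G$ we take an address key of $R_1$ at a position other than $\pi_k$. In the last stage from Main to Half, we have $\theta=1$ and take a key of Half, which has coefficient 2. In every other stage, $\theta=0$ and a key with coefficient 1 is available.

For an addition $p_t=p_i+p_j$, convert lines $i$ and $j$ into

$$\hat p_i+\operatorname{tag}_{\rm Left}(t)\ge0,\qquad \hat p_j+\operatorname{tag}_{\rm Right}(t)\ge0 .$$

Apply Proposition 6 with these as $R_1$ and $R_3$ and the adder as $R_2$. Here $A=c_{\rm Left}$, $B=c_{\rm Right}$, and $G$ is an address key of $R_1$. This gives $\hat p_t+\operatorname{tag}_{\rm Sum}(t)\ge0$, which we convert to Main.

For a halving $p_i=2p_t+1$, we have $\hat p_i=2\hat p_t+(w-w')$. Converting line $i$ to Half therefore gives $2\hat p_t+2\operatorname{tag}_{\rm Half}(t)+1\ge0$, that is,

$$\hat p_t+\operatorname{tag}_{\rm Half}(t)+\tfrac12\ge0 .$$

Convert this to Main. The first stage has $\varepsilon=\frac12$ and removes the constant.

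We skip any step whose conclusion is already in the database. It remains to check that, in the other steps, every keyed constraint besides $R_1,R_2,R_3$ has an inactive key.

In a converter step, one link key and two control keys are active. This settles all other converter constraints, which have different link keys, and the adder, which has three control keys. In an adder step no link key is active, which settles all converter constraints.

Call the input constraints and the conclusions of all steps *data constraints*. Each of them has exactly one control key and no link key. It has exactly one address key at each position of a set determined by its control key.

Moreover, a data constraint is determined by its set of keys. The control key identifies a register or a stage of a converter, and hence the coefficients of the keys and the constant. The address keys contain a complete source address or a complete target address. Either of these identifies the line whose form $\hat p$ is being carried.

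In every step, at most one address key per position is active. Also, each active control key belongs to a data constraint among the premises or to the conclusion. A data constraint with only active keys therefore equals a premise or the conclusion. The conclusion is not yet in the database, so Proposition 6 applies. Each line costs at most $7q+1$ conflicts.

Finally, decide $w=0$ and $e_1=0$. The conflict between two switch clauses yields a constraint equivalent to $w+e_1\ge1$. Deciding $w=0$ once more yields a constraint equivalent to $w\ge1$. As in Proposition 6, the keyed constraints can only propagate zeros in these two rounds, and take no part in the conflicts.

Now $w=1$ propagates at level 0, and the switch forces all primed variables and key variables to 0. The constraint learned for the last line then reads $p\ge0$ with a negative constant $p$. So propagation at level 0 ends in a conflict.

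All coefficients in the run are constants or coefficients of the elementary refutation, up to a factor of 2. This gives the bound on the running time. ∎

**Remark 1.** Fixing the new variables turns a cutting planes refutation of $F^*$ into one of $F$. The reformulation thus gives cutting planes no advantage, and on the programs $F^*$ the PB solver simulates cutting planes in the ordinary sense.

## 6 Dominance Relationships

For a single reason constraint, neither cMIR nor coefficient tightening dominates the other (Mexi et al., 2024). We can now compare entire runs on clausal input.

**Corollary 1.** *Consider the MIP solver on a CNF formula $\Phi$, or the PB solver on $\Phi^*$.*

1. *If the clausal or the coefficient tightening reduction admits a refutation with $c$ conflicts, then every rounding reduction admits one with a number of conflicts polynomial in $c$ and $|\Phi|$.*
2. *For the pigeonhole formula with $k+1$ pigeons and $k$ holes, every rounding reduction admits a refutation with $k^{O(1)}$ conflicts. The clausal and coefficient tightening reductions require $2^{\Omega(k)}$ conflicts.*

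*Proof.* Both $\Phi$ and $\Phi^*$ extend $\Phi$. In the first part, Theorem 1 gives a resolution refutation of polynomial length. A resolution step is an addition followed by a division, so Theorems 2 and 3 apply.

The pigeonhole formula has cutting planes refutations of polynomial size (Cook et al., 1987) and requires $2^{\Omega(k)}$ resolution steps (Haken, 1985). The second part follows from the same three theorems. ∎

The lower bound for the MIP solver allows arbitrary dual proofs and no-goods. The exponential gain is therefore due to the rounding in step 2 of Algorithm 1.

## 7 Conclusion

Rounding only the reasons of propagations, and only by the coefficient of the propagated variable, is enough to obtain the full power of cutting planes. A MIP solver reaches this power on the original program, and a PB solver reaches it after a reformulation. With coefficient tightening in place of rounding, both stay within resolution on clausal input.

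The runs we construct are far from those of current solvers. They enter branches that are already known to be infeasible, and presolving would undo the reformulation of Section 5. The proof of Theorem 2 also uses longest open paths, so it does not give an efficient way to construct the run from the refutation. We do not know whether that theorem holds without deletion, or when the LP relaxation must be solved at every node. Extending the simulations to continuous and general integer variables also remains open.
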